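# The Limits of the Scaled Identity Bound: Sharp Lower Bounds for Matrix Multiplication Approximation with Adaptive Sketches and Dense Cores

Claude

*Autonomous unpublished manuscript*

## Abstract

The Scaled Identity bound controls the squared Frobenius error of approximating $AB^\top$ by $k$ of its $n$ rank-one terms through one statistic, the structure ratio $\rho$. We determine how far its worst case can be improved in two stronger models, with the row dimensions of $A$ and $B$ unrestricted.

In the first model, an algorithm chooses $k$ vectors $q$ adaptively, receives $(Aq,Bq)$, and outputs any matrix. Nothing is gained. For every $n,k$ and an explicit family of ratios, we construct random inputs whose least achievable mean error equals the Scaled Identity bound exactly. The bound is also asymptotically minimax over individual inputs, even when $A=B$.

In the second model, the best $k$ columns are combined through the best $k\times k$ core matrix. General products again gain nothing. For $AA^\top$ and $0<\rho<1$, we find the asymptotic worst-case error explicitly. It lies strictly between the Scaled Identity bound and half of that bound. We also prove that the error in this case never exceeds $\|A\|_F^4/(2k+2)$, with an asymptotically optimal constant.

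**Keywords:** Approximate Matrix Multiplication, Lower Bounds, Adaptive Sketching, Structure Ratio, Gram Matrices, Determinantal Sampling

## 1 Introduction

Approximate matrix multiplication (AMM) replaces a product with inner dimension $n$ by one with inner dimension $k<n$. Its classical guarantee is a squared Frobenius error of at most $\|A\|_F^2\|B\|_F^2/k$ (Drineas et al., 2006). The paper *Unveiling the Hidden Structure*, cited here as [UHS], gives guarantees that account for cancellation and reinforcement among the rank-one terms. Its closed-form guarantee, the Scaled Identity bound, depends on $n$, $k$ and a structure ratio $\rho_G$.

A very simple method achieves this bound: draw $k$ terms uniformly and give them a common weight. One would expect stronger methods to do better, and two are natural. The first mixes columns, chooses each mixture after seeing the earlier ones, and decodes nonlinearly. The second appears in [UHS] itself. The theorems there use one weight per term, but the greedy algorithm and exhaustive benchmark in its Appendix B use a $k\times k$ weight matrix.

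We find the worst-case error of both methods, including the leading constant, when the row dimensions are unrestricted. Our contributions are:

- **An exact lower bound for adaptive sketches.** We construct two families of random inputs on which no algorithm making $k$ queries $q\mapsto(Aq,Bq)$ beats uniform sampling with a common weight (Theorem 4.2). The Scaled Identity bound is therefore asymptotically minimax in this model (Corollary 4.3).
- **The worst case for dense cores.** A core gives no worst-case gain for general products (Proposition 4.1). For Gram products with ratio below one, we identify the limiting worst-case error and prove matching upper and lower bounds (Theorem 4.5).
- **Sharp constants for the classical guarantee.** For Gram products and $k\to\infty$, the constant in front of $\|A\|_F^4/k$ is at least $1$ for adaptive sketches and exactly $1/2$ for dense cores (Proposition 4.6).

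Section 2 defines the models and Section 3 discusses earlier work. Section 4 states the results, and Section 5 evaluates them numerically. Appendix A contains the proofs.

## 2 Problem Formulation

### 2.1 The Scaled Identity Bound

Let $A\in\mathbb R^{m\times n}$ and $B\in\mathbb R^{p\times n}$ have columns $a_j$ and $b_j$. Assume $M=AB^\top\ne0$ and $1\le k<n$. The interaction matrix and structure ratio of [UHS] are
$$G=(A^\top A)\circ(B^\top B),\qquad \rho_G=\frac{\operatorname{Tr}G}{\mathbf 1^\top G\mathbf 1}=\frac{\sum_j\|a_j\|^2\|b_j\|^2}{\|M\|_F^2}.$$
Always $\rho_G\ge1/n$, and $\rho_G\le1$ if $A=B$. Let $v_k^*$ be the minimum of $\|M-\sum_jx_ja_jb_j^\top\|_F^2=(\mathbf 1-x)^\top G(\mathbf 1-x)$ over real $x$ with at most $k$ nonzero entries.

Write $A_S$ for the columns indexed by $S$, and put $M_S=A_SB_S^\top$ and $\beta_k=(k-1)/(n-1)$.

**Lemma 2.1** ([UHS], proof of Proposition 4.3). *For a uniformly random set $S$ of size $k$ and any $\gamma\in\mathbb R$,*
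$$\mathbb E\|M-\gamma M_S\|_F^2=\Big(1-\frac{2k\gamma}{n}\Big)\|M\|_F^2+\frac{k\gamma^2}{n}\Big(\beta_k\|M\|_F^2+(1-\beta_k)\operatorname{Tr}G\Big).\tag{1}$$

*Proof.* Expand the square. An index lies in $S$ with probability $k/n$, and two distinct indices lie in $S$ with probability $\beta_kk/n$. $\square$

Minimizing over $\gamma$ gives the Scaled Identity bound $v_k^*\le F_{n,k}(\rho_G)\|M\|_F^2$, where
$$F_{n,k}(\rho)=1-\frac kn\gamma_k(\rho),\qquad \gamma_k(\rho)=\frac1{\beta_k+(1-\beta_k)\rho}.$$

We use two asymptotic regimes.

- **Proportional regime.** Here $n\to\infty$, $k/n\to\alpha\in(0,1)$, and $\rho>0$ is fixed. Then
$$F_{n,k}(\rho)\to F(\alpha,\rho):=\frac{\rho(1-\alpha)}{\alpha+\rho(1-\alpha)}.$$
- **Sparse regime.** Here $k\to\infty$, $k/n\to0$, and $k/(n\rho)\to t\in(0,\infty)$. Then $F_{n,k}(\rho)\to1/(1+t)$.

### 2.2 Two Stronger Models

**Definition 2.2** (Adaptive sketch). *A $k$-query algorithm chooses $q_1,\dots,q_k\in\mathbb R^n$ in sequence and receives $(Aq_j,Bq_j)$ after each choice. It then outputs a matrix $\widehat M$ of any rank. Queries and output are measurable functions of earlier answers and an independent random seed.*

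The algorithm may depend on the dimensions and on a given parameter $\rho$. It has no other access to $A,B$; in particular, it cannot apply their transposes. The model includes Gaussian projections, CountSketch, randomized Hadamard sketches and adaptive reading of $k$ column pairs. Its minimax error is
$$W^{\rm sk}(n,k,\rho)=\inf_{\text{algorithms}}\ \sup_{A,B:\ \rho_G\le\rho}\frac{\mathbb E\|M-\widehat M\|_F^2}{\|M\|_F^2}.$$

**Definition 2.3** (Dense core). *As in equation (24) of [UHS], let*
$$C(S)=\min_X\|M-A_SXB_S^\top\|_F^2,\qquad c_k^*=\min_{|S|\le k}C(S).$$
*The worst-case error is $W^{\rm core}(n,k,\rho)=\sup_{\rho_G\le\rho}c_k^*/\|M\|_F^2$.*

Here $S$ and $X$ are chosen with full knowledge of the input. Both suprema range over all $m,p$. A subscript "Gram" restricts a supremum to $A=B$.

## 3 Related Work

**Lower Bounds for AMM.** Clarkson & Woodruff (2009) prove space lower bounds in the streaming model. Kacham & Woodruff (2022) determine the order of the dimension of an oblivious AMM sketch. These results hold up to constant factors. Ordentlich & Polyanskiy (2024) obtain sharp results for quantizing independent Gaussian factors, where the resource is bits. In [UHS], equality in the Scaled Identity bound is observed for $\rho_G=1$ and $\rho_G=1/n$.

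**Matrix-Vector Queries and Shrinkage.** Using rotational invariance to remove adaptivity is a known technique (Sun et al., 2019; Braverman et al., 2020). Halikias et al. (2026) study queries without transposes for other linear algebra problems. Epperly & Webber (2026) give sharp analyses of sketched least squares and low-rank approximation. Our second ensemble draws on the classical fact that inverse Wishart priors lead to linear covariance estimates (Haff, 1980). Its block independence property is also classical (Dawid, 1981).

**Dense Cores and Determinantal Sampling.** Holodnak & Ipsen (2015) study the optimal core for a Gram product and characterize when it is exact. Hutchings & Gauthier (2022) use the equal-weight error as a criterion for Nyström sampling. The first-moment identities we use come from volume sampling and determinantal processes (Deshpande et al., 2006; Dereziński, Khanna & Mahoney, 2020). First- and second-order asymptotics for a single random sketch appear in Dereziński, Liang, Liao & Mahoney (2020) and LeJeune et al. (2024). For the worst case, we need a second-moment inequality valid for every matrix, and a matching estimate for all subsets of one matrix.

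**Positioning This Work.** Table 1 summarizes the results. The entries due to Proposition 4.1 are elementary. To our knowledge, the exact optimality statement for adaptive sketches and the function $\Psi$ are new.

| Model | General $AB^\top$ | Gram $AA^\top$, $\rho<1$ |
|---|---|---|
| Best $k$ terms, best weights | $F$ (Prop. 4.1) | $F$ (Prop. 4.1) |
| $k$ adaptive queries, any decoder | $F$ (Cor. 4.3) | $F$ (Cor. 4.3) |
| Best $k$ columns, best dense core | $F$ (Prop. 4.1) | $\Psi\in(F/2,F)$ (Thm. 4.5) |

Table 1: Limiting worst-case relative squared error in the proportional regime.

## 4 Main Results

We begin with a simple example that settles the worst case in the original model.

**Proposition 4.1** (Equicorrelated terms). *For every $1\le k<n$ and $\rho\ge1/n$, there is an input with $\rho_G=\rho$ and $v_k^*=c_k^*=F_{n,k}(\rho)\|M\|_F^2$. If $\rho\le1$, there is also an input with $A=B$, $\rho_G=\rho$ and $v_k^*=F_{n,k}(\rho)\|M\|_F^2$.*

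*Proof.* See Appendix A.1. $\square$

The first example has $B=\mathbf 1^\top$, so the single query $q=\mathbf 1$ recovers its product. Sketches require a different construction.

### 4.1 Lower Bounds for Adaptive Sketches

For a random input, define the *mean structure ratio* $\bar\rho=\mathbb E\operatorname{Tr}G/\mathbb E\|M\|_F^2$. We use two ensembles, each with an integer parameter $\nu$.

- **Cancelling ensemble** ($\nu\ge1$ and $m+p\le n+\nu$). Take a Haar orthogonal matrix of order $n+\nu$ and keep its first $n$ columns. Let $A$ be the first $m$ rows and $B$ the next $p$ rows.
- **Reinforcing ensemble** ($\nu\ge4$ and $m,p\ge n$). Let $\Gamma$ be an $(n+\nu)\times n$ standard Gaussian matrix and $\Sigma=(\Gamma^\top\Gamma)^{-1}$. Set $A=U\Sigma^{1/2}$ and $B=V\Sigma^{1/2}$. Here $U,V$ are uniformly random matrices with $n$ orthonormal columns, independent of each other and of $\Gamma$. The *Gram version* takes $V=U$ instead.

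**Theorem 4.2** (Exact optimality). *The cancelling and reinforcing ensembles have, respectively,*
$$\bar\rho=1+\frac{n-1}{\nu}\qquad\text{and}\qquad\bar\rho=\Big(1+\frac{n-1}{\nu}\Big)^{-1}.$$
*On either ensemble, for every $1\le k<n$, every $k$-query algorithm satisfies*
$$\mathbb E\|M-\widehat M\|_F^2\ \ge\ F_{n,k}(\bar\rho)\,\mathbb E\|M\|_F^2.\tag{2}$$
*Uniform sampling with weight $\gamma_k(\bar\rho)$ attains equality on every distribution with mean structure ratio $\bar\rho$. On the Gram version, (2) holds with $F_{n,k}(\bar\rho)$ replaced by $F_{n,k}(\bar\rho)-n\bar\rho/(m-k)$.*

*Proof.* Rotational invariance reduces any algorithm to one that reads the first $k$ column pairs. In both ensembles, the conditional mean of $M$ is a constant multiple of the partial product that was read. Lemma 2.1 then gives the error. See Appendix A.2. $\square$

**Corollary 4.3** (Worst-case form). *In the proportional regime, $W^{\rm sk}\to F(\alpha,\rho)$. The same holds for $W^{\rm sk}_{\rm Gram}$ when $\rho\le1$. In the sparse regime, both tend to $1/(1+t)$.*

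*Proof.* See Appendices A.3 and A.6. $\square$

**Discussion and Interpretation.** In [UHS], the weight $\gamma_k$ comes from evaluating a quadratic program at a convenient feasible point. Theorem 4.2 shows that this weight gives the Bayes estimator for both ensembles. The resulting error is the exact minimax value over distributions with these mean ratios, at finite $n$ and $k$. The cancelling ensemble also allows small row dimensions, including $m=p=1$.

### 4.2 The Worst Case for Dense Cores

Now let $A=B$, and let $\Sigma=A^\top A$ have eigenvalues $\sigma_1,\dots,\sigma_n$. For a real $\ell$ with $0<\ell<\operatorname{rank}A$, define $\lambda>0$, $\pi_i$ and $\omega$ by
$$\pi_i=\frac{\sigma_i}{\sigma_i+\lambda},\qquad\sum_i\pi_i=\ell,\qquad\omega=\sum_i\pi_i(1-\pi_i).$$
Put
$$H(\ell)=2\lambda(\operatorname{Tr}\Sigma-\lambda\ell)-\frac{\lambda^2\ell(\ell-\omega)}{\omega}.\tag{3}$$
The next theorem identifies $H$ as the leading-order worst-case error for each well-conditioned spectrum.

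**Theorem 4.4** (Prescribed spectrum). *Let $A=B$.*

1. *If $2\le k<\operatorname{rank}A$, then $c_k^*\le H(k-k^{2/3})/(1-k^{-1/3})$.*
2. *Fix $\kappa>2$. Suppose all $\sigma_i\in[1/\kappa,\kappa]$ and $1/\kappa\le k/n\le1-1/\kappa$. Let $A=\operatorname{diag}(\sigma)^{1/2}U^\top$ with $U$ Haar orthogonal. With probability tending to one as $n\to\infty$,*
$$C(S)=H(k)+O_\kappa(n^{3/4})\quad\text{for every }S\text{ of size }k,$$
*and $\rho_G=(\operatorname{Tr}\Sigma)^2/(n\|\Sigma\|_F^2)+o(1)$.*

*Proof.* See Appendix A.4. $\square$

We next maximize over spectra. For $\alpha,\rho\in(0,1)$, write $F=F(\alpha,\rho)$ and $t=\frac{\alpha(1-\rho)}{\rho(1-\alpha)}$, and define
$$\Psi(\alpha,\rho)=F-(1-\rho)\min_{0\le x\le\min(1,1/t)}\left\{\frac{1-\alpha}{F}(x-F)^2+\frac{tx^2(1-x)^2}{1-tx^2}\right\}.\tag{4}$$
For $t>0$, define
$$\psi(t)=1-\min_{0\le x\le\min(1,1/t)}\left\{tx^2+\frac{(1-x)^2}{1-tx^2}\right\}.\tag{5}$$
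In both formulas, the last fraction is read as zero at $t=x=1$.

**Theorem 4.5** (Prescribed structure ratio). *In the proportional regime with $0<\rho<1$,*
$$W^{\rm core}_{\rm Gram}(n,k,\rho)\to\Psi(\alpha,\rho),\qquad\text{and}\qquad\frac{1+\rho}{2}\,F(\alpha,\rho)<\Psi(\alpha,\rho)<F(\alpha,\rho).$$
*In the sparse regime, $W^{\rm core}_{\rm Gram}\to\psi(t)$.*

*Proof.* The Cauchy–Schwarz inequality bounds (3) in terms of two spectral moments. Equality holds for spectra with two distinct eigenvalues. See Appendices A.5 and A.6. $\square$

**Proposition 4.6** (Dimension-free constants). *For $A=B$ and every $k\ge1$,*
$$c_k^*\le\frac{\|A\|_F^4}{2(k+1)}.$$
*As $k\to\infty$, the supremum of $c_k^*/\|A\|_F^4$ over matrices of all sizes is $(1+o(1))/(2k)$. In contrast, for $n=k^2$, every $k$-query algorithm has a Gram input with expected squared error at least $(1-o(1))\|A\|_F^4/k$.*

*Proof.* See Appendix A.7. $\square$

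## 5 Numerical Values and Implications

Table 2 evaluates the two limits in the sparse regime. The entries are values of the formulas, not simulation results.

| $t=\lim k/(n\rho)$ | $1/2$ | $1$ | $2$ | $10$ | $t\to\infty$ |
|---|---|---|---|---|---|
| Scalar weights or adaptive sketch | 0.667 | 0.500 | 0.333 | 0.091 | $\sim1/t$ |
| Dense core | 0.636 | 0.419 | 0.232 | 0.049 | $\sim1/(2t)$ |

Table 2: Limiting worst-case relative squared error for Gram products.

**Practical Implications.** A dense core improves the Gram guarantee by at most a factor of two in these limits. This gain requires information about the unselected columns. If an algorithm reads only the $k$ columns it keeps, Corollary 4.3 applies to any core it computes.

These are worst-case statements. On a particular input, the optimum or the quadratic programming bound of [UHS] may be much smaller. Our query bounds do not cover transpose queries, different query vectors for $A$ and $B$, or side information such as column norms.

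## References

- [UHS] *Unveiling the Hidden Structure: Tight Bounds for Matrix Multiplication Approximation via Convex Optimization.* Manuscript.
- M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.
- K. Clarkson, D. Woodruff. Numerical linear algebra in the streaming model. STOC, 2009.
- A. P. Dawid. Some matrix-variate distribution theory: notational considerations and a Bayesian application. *Biometrika*, 1981.
- M. Dereziński, R. Khanna, M. Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. NeurIPS, 2020.
- M. Dereziński, F. Liang, Z. Liao, M. Mahoney. Precise expressions for random projections: low-rank approximation and randomized Newton. NeurIPS, 2020.
- A. Deshpande, L. Rademacher, S. Vempala, G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2006.
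- P. Drineas, R. Kannan, M. Mahoney. Fast Monte Carlo algorithms for matrices I. *SIAM J. Comput.*, 2006.
- E. Epperly, R. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096, 2026.
- L. R. Haff. Empirical Bayes estimation of the multivariate normal covariance matrix. *Ann. Statist.*, 1980.
- D. Halikias, M. Hochstenbach, A. Townsend. Transpose-free linear algebra. arXiv:2606.01335, 2026.
- J. Holodnak, I. Ipsen. Randomized approximation of the Gram matrix: exact computation and probabilistic bounds. *SIAM J. Matrix Anal. Appl.*, 2015.
- M. Hutchings, B. Gauthier. Local optimisation of Nyström samples through stochastic gradient descent. arXiv:2203.13284, 2022.
- P. Kacham, D. Woodruff. Sketching algorithms and lower bounds for ridge regression. arXiv:2204.06653, 2022.
- D. LeJeune, P. Patil, H. Javadi, R. Baraniuk, R. Tibshirani. Asymptotics of the sketched pseudoinverse. *SIAM J. Math. Data Sci.*, 2024.
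- E. Meckes. *The Random Matrix Theory of the Classical Compact Groups.* Cambridge University Press, 2019.
- O. Ordentlich, Y. Polyanskiy. Optimal quantization for matrix multiplication. arXiv:2410.13780, 2024.
- X. Sun, D. Woodruff, G. Yang, J. Zhang. Querying a matrix through matrix-vector products. ICALP, 2019.

## A Appendix: Proofs

### A.1 Proof of Proposition 4.1

Let $c=(1/\rho-1)/(n-1)\in(-1/(n-1),1]$. The matrix $G_c=(1-c)I+c\mathbf 1\mathbf 1^\top$ is positive semidefinite and has structure ratio $\rho$. Take $A=G_c^{1/2}$ and $B=\mathbf 1^\top$, so that $G=G_c$.

The error $(\mathbf 1-x)^\top G_c(\mathbf 1-x)$ is convex and invariant under permutations. Averaging the weights within a set $S$ of size $k$ therefore cannot increase it, and all such sets are equivalent. By (1), $v_k^*=F_{n,k}(\rho)\|M\|_F^2$. Since $A_SXB_S^\top=A_S(X\mathbf 1)$, we also have $c_k^*=v_k^*$.

If $\rho\le1$, then $c\ge0$, and $A=B=G_{\sqrt c}^{1/2}$ has the same interaction matrix. $\square$

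### A.2 Proof of Theorem 4.2

The claim about uniform sampling follows by taking expectations in (1). For the lower bound, let $Z$ be the matrix obtained by stacking $A$ above $B$. Put $S=\{1,\dots,k\}$ and $T=\{k+1,\dots,n\}$.

**Lemma A.1.** *Suppose $\mathbb E\|M\|_F^2<\infty$ and $ZQ$ has the law of $Z$ for every orthogonal $Q$. Then every $k$-query algorithm has mean squared error at least $\mathbb E\|M-\mathbb E[M\mid Z_S]\|_F^2$.*

*Proof.* Fix the seed. We may assume the queries are orthonormal: apply Gram–Schmidt, and replace a dependent query by a new orthogonal one. The original answers can be recovered from the new answers.

Starting from $Q_0=I$, construct orthogonal matrices $Q_j$ whose first $j$ columns are $q_1,\dots,q_j$. We can take $Q_{j+1}=Q_j\operatorname{diag}(I_j,O_j)$, where $O_j$ is an orthogonal matrix depending measurably on the first $j$ answers. These answers are the first $j$ columns of $ZQ_j$.

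Suppose $ZQ_j$ has the law of $Z$. Conditionally on its first $j$ columns, the law of its remaining columns is invariant under right rotations, and $O_j$ is fixed. Hence $ZQ_{j+1}$ also has the law of $Z$.

By induction, $ZQ_k$ has the law of $Z$. A common right rotation does not change $AB^\top$. Thus $M$ and the answers have the same joint law as $M$ and $Z_S$. The conditional mean minimizes the mean squared error. $\square$

Under the hypothesis of the lemma, the columns of $Z$ are exchangeable. So (1) holds for our fixed $S$ after averaging over the input, and for every constant $\gamma$,
$$\mathbb E\|M-\gamma M_S\|_F^2\ge F_{n,k}(\bar\rho)\,\mathbb E\|M\|_F^2.\tag{6}$$
To prove (2), it now suffices to show that $\mathbb E[M\mid Z_S]=\gamma M_S$ for a constant $\gamma$. This constant must be the unique minimizer $\gamma_k(\bar\rho)$ of the left side of (6). Taking $k=1$ then identifies $\bar\rho=1/\gamma$.

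**The cancelling ensemble.** Invariance follows from that of Haar measure. Define $a_j,b_j$ for all $n+\nu$ columns of the orthogonal matrix. Its rows are orthogonal, so
$$\sum_{j=1}^{n+\nu}a_jb_j^\top=0.$$
Given $Z_S$, the other $n+\nu-k$ terms are exchangeable and sum to $-M_S$. Each has conditional mean $-M_S/(n+\nu-k)$. Exactly $n-k$ of them occur in $M$, so
$$\mathbb E[M\mid Z_S]=\frac{\nu}{n+\nu-k}\,M_S.$$
This proves (2) and gives $\bar\rho=(n+\nu-1)/\nu$.

**The reinforcing ensemble.** In both versions, invariance follows from $\Sigma^{1/2}Q=Q(Q^\top\Sigma Q)^{1/2}$ and the invariance of $\Sigma,U,V$. Both versions have $G=\Sigma\circ\Sigma$, and hence the same $\bar\rho$. Since $1/\Sigma_{ii}\sim\chi^2_{\nu+1}$,
$$\mathbb E\Sigma_{ii}^2=\frac1{(\nu-1)(\nu-3)}.$$
Thus $\mathbb E\|M\|_F^2\le n\,\mathbb E\operatorname{Tr}G<\infty$.

Let $\Pi$ project onto the column span of $\Gamma_T$. Block inversion gives
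$$\Sigma_{SS}^{-1}=\Gamma_S^\top(I-\Pi)\Gamma_S,\qquad Y:=\Sigma_{SS}^{-1}\Sigma_{ST}=-\Gamma_S^\top\Gamma_T(\Gamma_T^\top\Gamma_T)^{-1}.$$
Given $\Gamma_T$, these are functions of the independent Gaussian matrices $(I-\Pi)\Gamma_S$ and $\Pi\Gamma_S$. The conditional law of $\Sigma_{SS}$ does not depend on $\Gamma_T$. Hence $Y$ is independent of $\Sigma_{SS}$.

Given $\Gamma_T$, the rows of $Y$ are independent centered Gaussians with covariance $(\Gamma_T^\top\Gamma_T)^{-1}$. Each diagonal entry of this covariance has the law of $1/\chi^2_{\nu+k+1}$. Therefore
$$\mathbb E\,YY^\top=\frac{n-k}{\nu+k-1}\,I_k.\tag{7}$$

Write $\Sigma=R^\top R$ with $R$ upper triangular and positive on the diagonal. Absorbing an orthogonal factor into $U,V$, we may take $A=UR$ and $B=VR$. Then
$$A_S=U_SR_{SS},\qquad A_T=A_SY+U_TR_{TT},$$
and likewise for $B$. Observing $Z_S$ is equivalent to observing $(R_{SS},U_S,V_S)$, which is independent of $Y$.

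Suppose $U,V$ are independent. Conditionally on $(\Sigma,U_S,V_S)$, every term of $M$ containing $U_T$ or $V_T$ has mean zero, by sign symmetry. What remains is $A_S(I+YY^\top)B_S^\top$. By (7),
$$\mathbb E[M\mid Z_S]=\gamma M_S,\qquad\gamma=\frac{n+\nu-1}{\nu+k-1}.$$
This proves (2) and gives $\bar\rho=\nu/(n+\nu-1)$.

If $V=U$, one more term survives. Given $(\Sigma,U_S)$, the matrix $U_TR_{TT}R_{TT}^\top U_T^\top$ has mean
$$\frac{\|R_{TT}\|_F^2}{m-k}\,(I-U_SU_S^\top).$$
Hence $\mathbb E[M\mid Z_S]=\gamma M_S+\Delta$, where Jensen's inequality gives
$$\mathbb E\|\Delta\|_F^2\le\frac{\mathbb E(\operatorname{Tr}\Sigma)^2}{m-k}\le\frac{n\,\mathbb E\operatorname{Tr}G}{m-k}.$$
By orthogonality of conditional expectation, the least mean squared error is $\mathbb E\|M-\gamma M_S\|_F^2-\mathbb E\|\Delta\|_F^2$. Now apply (6). $\square$

### A.3 Proof of Corollary 4.3 in the Proportional Regime

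By (1), uniform sampling with weight $\gamma_k(\rho)$ has relative error at most $F_{n,k}(\rho)$ whenever $\rho_G\le\rho$. This gives the upper bound in both regimes.

For the lower bound, fix $\rho'\in(0,\rho)$ with $\rho'\ne1$, and write $\mu=\mathbb E\|M\|_F^2$. We choose ensembles for which $\bar\rho\to\rho'$ and
$$\rho_G\to\rho'\ \text{in probability},\qquad\|M\|_F^2/\mu\to1\ \text{in }L^1.\tag{8}$$

If $\rho'>1$, use the cancelling ensemble with $\nu=\lceil n/(\rho'-1)\rceil$, $p=1$ and $m=n+\nu-1$. Writing $B=b^\top$, we have $A^\top A=I-bb^\top$, and so
$$\|M\|_F^2=\|b\|^2-\|b\|^4,\qquad\operatorname{Tr}G=\|b\|^2-\sum_ib_i^4.$$
The vector $b$ consists of $n$ coordinates of a uniform unit vector in $\mathbb R^{n+\nu}$. Thus $\|b\|^2\to1-1/\rho'$ and $\sum_ib_i^4\to0$ in probability. All these variables are bounded, so (8) follows.

If $\rho'<1$, use the Gram version with $\nu=\lceil n\rho'/(1-\rho')\rceil$ and $m=n^2$. The correction in Theorem 4.2 tends to zero. Appendix A.2 with $k=1$ gives
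$$\|\Sigma e_1\|^2=\Sigma_{11}^2(1+\|Y\|^2).$$
The two factors are independent, and $\|Y\|^2$ is a ratio of independent $\chi^2_{n-1}$ and $\chi^2_{\nu+2}$ variables. Hence $\nu^2\Sigma_{11}^2\to1$ and $\nu^2\|\Sigma e_1\|^2\to1/\rho'$ in probability. These variables are nonnegative and their means have the same limits, so they converge in $L^1$. Averaging over the $n$ indices gives $\nu^2\operatorname{Tr}G/n\to1$ and $\nu^2\|M\|_F^2/n\to1/\rho'$ in $L^1$. This proves (8).

Take an algorithm with relative error at most $\delta$ on all inputs with $\rho_G\le\rho$. Project its output onto the Frobenius ball of radius $2\sqrt\mu$. On the event $\{\rho_G\le\rho,\ \|M\|_F^2\le4\mu\}$, this does not increase the error. Off this event, the squared error is at most $2\|M\|_F^2+8\mu$, which contributes $o(\mu)$ by (8).

Theorem 4.2 now gives $\delta\ge F(\alpha,\rho')-o(1)$. Let $\rho'\uparrow\rho$. When $\rho\le1$, only Gram inputs were used. $\square$

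### A.4 Proof of Theorem 4.4

Let $P_S$ project onto the column span of $A_S$, and put $E_S=A^\top(I-P_S)A$. The best approximation of the form $A_SXA_S^\top$ is $P_SMP_S$. Its Frobenius norm equals that of $A^\top P_SA=\Sigma-E_S$. Since $\|M\|_F=\|\Sigma\|_F$,
$$C(S)=2\langle\Sigma,E_S\rangle-\|E_S\|_F^2.\tag{9}$$
Let $e_j=\sum_{|S|=j}\det\Sigma_{SS}$, the $j$-th elementary symmetric polynomial of $\sigma$.

**Lemma A.2.** *For $j\ge0$, with $\sigma_{-i}$ denoting the spectrum without $\sigma_i$,*
$$\sum_{|S|=j}\det\Sigma_{SS}\,\operatorname{Tr}E_S=(j+1)e_{j+1},\tag{10}$$
$$\sum_{|S|=j}\det\Sigma_{SS}\,\big[(\operatorname{Tr}E_S)^2-\|E_S\|_F^2\big]=(j+1)(j+2)e_{j+2},\tag{11}$$
$$\sum_{|S|=j}\det\Sigma_{SS}\,\langle\Sigma,E_S\rangle=\sum_i\sigma_i^2e_j(\sigma_{-i})=e_1e_{j+1}-(j+2)e_{j+2}.\tag{12}$$

*Proof.* The rows and columns of $E_S$ indexed by $S$ vanish. If $D$ is disjoint from $S$, the principal minor of $\Sigma$ on $S\cup D$ equals $\det\Sigma_{SS}\det(E_S)_{DD}$. Summing over $|D|=1$ gives (10). Summing over $|D|=2$ gives (11), because the bracket there is twice the sum of the principal $2\times2$ minors.

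For any vector $z$, appending $z$ as a column of $A$ shows that
$$\sum_{|S|=j}\det\Sigma_{SS}\,\|(I-P_S)z\|^2=e_{j+1}(M+zz^\top)-e_{j+1}(M),$$
where $e_{j+1}$ is applied to the eigenvalues. Let $u_i$ be orthonormal eigenvectors of $M$ for its nonzero eigenvalues. With $z=\sigma_iu_i$, the right side is $\sigma_i^2e_j(\sigma_{-i})$. Sum over $i$ and use $\langle\Sigma,E_S\rangle=\|(I-P_S)M\|_F^2$. The last equality in (12) follows by expanding $e_1e_{j+1}$. $\square$

**Part 1.** Draw a set $S$ of unrestricted size with probability
$$\frac{\lambda^{-|S|}\det\Sigma_{SS}}{\prod_i(1+\sigma_i/\lambda)}.$$
The generating function of $|S|$ is $\prod_i(1-\pi_i+\pi_iz)$. So $|S|$ has mean $\ell$ and variance $\omega$. Equations (10) and (12) give
$$\mathbb E\operatorname{Tr}E_S=\lambda\ell,\qquad\mathbb E\langle\Sigma,E_S\rangle=\sum_i\frac{\lambda\sigma_i^2}{\sigma_i+\lambda}=\lambda(\operatorname{Tr}\Sigma-\lambda\ell).\tag{13}$$
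Since $\mathbb E\,|S|(|S|-1)=\ell^2+\omega-\ell$, equations (10) and (11) also give
$$\mathbb E\big[|S|\operatorname{Tr}E_S\big]=\lambda(\ell^2+\omega-\ell),\qquad\mathbb E\big[(\operatorname{Tr}E_S)^2-\|E_S\|_F^2\big]=\lambda^2(\ell^2+\omega-\ell).$$
The covariance of $|S|$ and $\operatorname{Tr}E_S$ is therefore $-\lambda(\ell-\omega)$. By Cauchy–Schwarz, $\operatorname{Var}(\operatorname{Tr}E_S)\ge\lambda^2(\ell-\omega)^2/\omega$. Hence
$$\mathbb E\|E_S\|_F^2=\operatorname{Var}(\operatorname{Tr}E_S)+\lambda^2(\ell-\omega)\ge\frac{\lambda^2\ell(\ell-\omega)}{\omega}.$$
With (9) and (13), this proves $\mathbb E\,C(S)\le H(\ell)$.

Take $\ell=k-k^{2/3}$. Since $\omega\le k$, Chebyshev's inequality gives $\Pr(|S|>k)\le k^{-1/3}$. Part 1 follows from $c_k^*\Pr(|S|\le k)\le\mathbb E\,C(S)$.

**Part 2.** Implied constants below depend only on $\kappa$. We may take $U$ Haar on $SO(n)$, since changing the sign of a column of $U$ does not change $\Sigma$. We use the following concentration inequality (Meckes, 2019, Theorem 5.17). If $f$ is $L$-Lipschitz on $SO(n)$ in Frobenius distance, then
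$$\Pr(|f-\mathbb Ef|\ge s)\le2\exp\!\big(-(n-2)s^2/(24L^2)\big).\tag{14}$$

*First moments.* On the complement $T$ of $S$, the matrix $E_S$ equals $((\Sigma^{-1})_{TT})^{-1}$. Thus $U\mapsto E_S$ is $O(1)$-Lipschitz, and $0\preceq E_S\preceq\kappa I$. Let $\phi_S$ be either $\operatorname{Tr}E_S$ or $\langle\Sigma,E_S\rangle$. It is $O(\sqrt n)$-Lipschitz in $U$, and its mean $\bar\phi(|S|)$ depends only on $|S|$.

By (14) and a union bound over all $2^n$ sets, with probability $1-o(1)$,
$$|\phi_S-\bar\phi(|S|)|=O(\sqrt n)\quad\text{for all }S.$$
Adding an index to $S$ subtracts from $E_S$ a positive semidefinite rank-one matrix of norm at most $\kappa$. Hence $|\bar\phi(j+1)-\bar\phi(j)|=O(1)$.

Fix $U$ in the event above, and draw $S$ as in Part 1 with $\ell=k$. The expected distance of $|S|$ from $k$ is at most $\sqrt n$, so the mean of $\phi_S$ is $\bar\phi(k)+O(\sqrt n)$. Comparing with (13), we obtain for every $S$ of size $k$
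$$\operatorname{Tr}E_S=\lambda k+O(\sqrt n),\qquad\langle\Sigma,E_S\rangle=\lambda(\operatorname{Tr}\Sigma-\lambda k)+O(\sqrt n).\tag{15}$$

*Second moment.* Let $\varepsilon=n^{-1/4}$. Apply (15) also to $\Sigma_\varepsilon=(\Sigma^{-1}+\varepsilon I)^{-1}$, which has the same eigenvectors and spectrum in $[1/(\kappa+1),\kappa]$. Its residual matrix is $E_S(I+\varepsilon E_S)^{-1}$, with trace
$$\operatorname{Tr}E_S-\varepsilon\|E_S\|_F^2+O(\varepsilon^2n).$$
Its parameter $\lambda_\varepsilon$ solves
$$\frac1n\sum_i\frac1{1+\lambda_\varepsilon(\sigma_i^{-1}+\varepsilon)}=\frac kn.$$
As $\varepsilon$ ranges over $[0,1]$, the solution stays between two positive constants. The derivative of the left side in $\lambda_\varepsilon$ is bounded away from zero, and its partial derivatives of order at most two are bounded. Implicit differentiation, using $\pi_i^2/\sigma_i=\pi_i(1-\pi_i)/\lambda$ and $\sum_i\pi_i^2=k-\omega$, gives
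$$\lambda_\varepsilon=\lambda-\varepsilon\lambda^2\frac{k-\omega}{\omega}+O(\varepsilon^2).$$
Subtract the two trace estimates and divide by $\varepsilon$:
$$\|E_S\|_F^2=\frac{\lambda^2k(k-\omega)}{\omega}+O(\sqrt n/\varepsilon+\varepsilon n).$$
With (9) and (15), this gives $C(S)=H(k)+O(n^{3/4})$.

*Structure ratio.* Each $\Sigma_{ii}$ is $O(1)$-Lipschitz in $U$ with mean $\operatorname{Tr}\Sigma/n$. By (14), with probability $1-o(1)$, all diagonal entries are within $O(\sqrt{\log n/n})$ of this mean. The claim about $\rho_G=\sum_i\Sigma_{ii}^2/\|\Sigma\|_F^2$ follows. $\square$

### A.5 Proof of Theorem 4.5 in the Proportional Regime

**Properties of $\Psi$.** Write $\bar\alpha=1-\alpha$ and
$$J(x)=\alpha(2x-1)+\bar\alpha tx^2+\frac{(1-x)^2}{1-tx^2}.$$
Since $F=\bar\alpha/(1+\bar\alpha t)$, completing the square shows that $J(x)$ equals $\bar\alpha(1-F)$ plus the expression in braces in (4). Also $\bar\alpha-(1-\rho)\bar\alpha(1-F)=F$. Thus $J>0$ and
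$$\Psi(\alpha,\rho)=\bar\alpha-(1-\rho)\min_{0\le x\le\min(1,1/t)}J(x).\tag{16}$$

On this domain $1-tx^2\ge1-x$, so $J$ is continuous, including at $t=x=1$. The right side of (16) is therefore jointly continuous in $(\alpha,\rho,t)$. It tends to $\psi(t_0)$ when $\alpha,\rho\to0$ and $t\to t_0$.

When $\rho$ increases with $\alpha$ fixed, $1-\rho$ and $t$ decrease, $J(x)$ does not increase, and the domain does not shrink. Hence $\Psi$ is nondecreasing in $\rho$.

The two nonnegative terms in (4) cannot vanish together, because $0<F<1$. So $\Psi<F$. Since $tF<1$, the point $x=F/2$ is feasible, and there each term is less than $F/4$. So $\Psi>(1+\rho)F/2$.

**Upper bound.** Suppose $\rho_G\le\rho$. We may assume $\operatorname{rank}A>k$, since otherwise $c_k^*=0$. Normalize $\operatorname{Tr}\Sigma=n$, and put
$$\rho_0=\frac n{\|\Sigma\|_F^2}\le\rho_G,\qquad\theta=\frac1{\rho_0}-1>0.$$
Under a uniform index $i$, the eigenvalue $\sigma_i$ has mean $1$ and variance $\theta$. For this calculation, set $\alpha=\ell/n$, $t=\alpha\theta/\bar\alpha$ and $r=\lambda\alpha$. Then (3) reads
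$$\frac{H(\ell)}n=\frac{2r-r^2}{\alpha}-\frac{r^2}{\omega/n}.\tag{17}$$

Since $\sigma_i\pi_i=\sigma_i-\lambda\pi_i$, the covariance of $\sigma_i$ and $\pi_i$ is $\bar\alpha-r$. Define $x$ by
$$\bar\alpha-r=\alpha\theta x,\qquad\text{equivalently}\qquad r=\bar\alpha(1-tx).$$
We have $x\ge0$ because $\pi_i$ increases with $\sigma_i$, and $tx<1$ because $r>0$. Jensen's inequality with weights $\sigma_i/n$ gives
$$1-r=\sum_i\frac{\sigma_i}{n}\,\frac{\sigma_i}{\sigma_i+\lambda}\le\frac1{1+\lambda\rho_0}.$$
This rearranges to $1-r\le\alpha/\rho_0$, which says $x\le1$.

By Cauchy–Schwarz, $\operatorname{Var}(\pi_i)\ge(\alpha\theta x)^2/\theta=\alpha\bar\alpha tx^2$. Therefore
$$\omega/n=\alpha\bar\alpha-\operatorname{Var}(\pi_i)\le\alpha\bar\alpha(1-tx^2).\tag{18}$$
Substitute into (17), using $\rho_0\bar\alpha/\alpha=(1-\rho_0)/t$:
$$\frac{H(\ell)}{\|M\|_F^2}\le\frac{1-\rho_0}{t}\left[2(1-tx)-\bar\alpha(1-tx)^2-\frac{(1-tx)^2}{1-tx^2}\right].$$
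The identity $(1-tx)^2=(1-t)(1-tx^2)+t(1-x)^2$ turns the bracket into $\alpha+\bar\alpha t-tJ(x)$. Thus
$$\frac{H(\ell)}{\|M\|_F^2}\le\bar\alpha-(1-\rho_0)J(x)\le\Psi(\ell/n,\rho_0)\le\Psi(\ell/n,\rho).\tag{19}$$
By Theorem 4.4, for all $2\le k<n$ and $1/n\le\rho<1$,
$$W^{\rm core}_{\rm Gram}(n,k,\rho)\le\frac{\Psi\big((k-k^{2/3})/n,\ \rho\big)}{1-k^{-1/3}}.\tag{20}$$
Continuity gives the upper bound in both regimes.

**Lower bound.** Return to $\alpha=\lim k/n$. Fix $\rho_0\in(0,\rho)$, define $\theta$ and $t$ as above, and fix $0<x<\min(1,1/t)$. Put $\lambda=\bar\alpha(1-tx)/\alpha$.

For $a\in[0,1)$, consider the law with atoms $a$ and $1+\theta/(1-a)$ and mean $1$. Its variance is $\theta$. Under this law, the mean of $\sigma/(\sigma+\lambda)$ is continuous in $a$. It equals $1/(1+\theta+\lambda)$ at $a=0$, and it tends to $1/(1+\lambda)$ as $a\uparrow1$. Moreover,
$$\alpha(1+\lambda)=1-\alpha\theta x<1<1+\alpha\theta(1-x)=\alpha(1+\theta+\lambda).$$
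So for some $a\in(0,1)$ this mean equals $\alpha$.

On two points, $\sigma/(\sigma+\lambda)$ is an affine function of $\sigma$. For this law, equality therefore holds in (18), and hence in the first inequality of (19).

Choose spectra on these two positive atoms whose proportions converge to those of the law. Their normalized moments and their parameters $\lambda$ and $\omega/n$ converge as well. Part 2 of Theorem 4.4 gives Gram inputs with $\rho_G\to\rho_0<\rho$ and
$$c_k^*/\|M\|_F^2\to\bar\alpha-(1-\rho_0)J(x).$$
Take the supremum over $x$, and then let $\rho_0\uparrow\rho$. $\square$

### A.6 The Sparse Regime

The upper bounds were proved above. For the lower bounds, fix $0<\alpha<\min(1,t)$, and put $n'=\lceil k/\alpha\rceil$ and $d=\lfloor n/n'\rfloor$. Then $d\rho\to\alpha/t$.

Given a Gram input with $n'$ columns, repeat each column $d$ times and pad with zero columns to reach $n$. This multiplies both $M$ and $\operatorname{Tr}G$ by $d$, so it divides $\rho_G$ by $d$. The relative core error is unchanged. Each query to the new input can be simulated by one query to the old input. For both Gram quantities, therefore,
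$$W(n,k,\rho)\ge W(n',k,d\rho).$$

The proportional results, monotonicity of $W$ in $\rho$, and continuity of the limits give
$$\liminf W^{\rm sk}_{\rm Gram}\ge F(\alpha,\alpha/t),\qquad\liminf W^{\rm core}_{\rm Gram}\ge\Psi(\alpha,\alpha/t).$$
Letting $\alpha\downarrow0$ gives $1/(1+t)$ and $\psi(t)$. Since $W^{\rm sk}\ge W^{\rm sk}_{\rm Gram}$, this completes Corollary 4.3 and Theorem 4.5. $\square$

### A.7 Proof of Proposition 4.6

If $\operatorname{rank}A\le k$, then $c_k^*=0$. Otherwise, draw $S$ of size $k$ with probability $\det\Sigma_{SS}/e_k$, and put
$$\tau=\frac{(k+1)e_{k+1}}{e_k},\qquad\tau'=\frac{(k+2)e_{k+2}}{e_{k+1}}.$$
Lemma A.2 gives $\mathbb E\operatorname{Tr}E_S=\tau$. With Jensen's inequality, it also gives
$$\mathbb E\langle\Sigma,E_S\rangle=\frac{\tau(e_1-\tau')}{k+1},\qquad\mathbb E\|E_S\|_F^2\ge\tau^2-\tau\tau'.$$
Since $2/(k+1)\le1$, equation (9) yields
$$\mathbb E\,C(S)\le2\,\mathbb E\langle\Sigma,E_S\rangle-\frac2{k+1}\mathbb E\|E_S\|_F^2\le\frac{2\tau(e_1-\tau)}{k+1}\le\frac{e_1^2}{2(k+1)}.$$
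As $e_1=\|A\|_F^2$, this is the upper bound.

For the lower bounds, fix $t>1$ and take $n=k^2$ and $\rho=1/(tk)$. Every Gram input with $\rho_G\le\rho$ satisfies
$$\|A\|_F^4\le n\operatorname{Tr}G\le\frac kt\,\|M\|_F^2.$$
By the sparse limits, the constant in front of $\|A\|_F^4/k$ is asymptotically at least $t/(1+t)$ for adaptive sketches, and at least $t\psi(t)$ for dense cores. Substituting $s=tx$ in (5) gives
$$t\psi(t)=\max_{0\le s\le1}\left\{2s(1-s)-\frac{s^2(1-s)^2}{t-s^2}\right\}.$$
As $t\to\infty$, the two constants tend to $1$ and $1/2$. $\square$
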